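# On Redundancy, Diversity, and Trust as One Counting Argument in Resilient Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Mitra, Ghawash, Sundaram, and Abbas on estimating the state of a linear process over a network with Byzantine nodes. The theorem assumes real, distinct eigenvalues, a strongly robust network, and an attack-free setup phase. It states that a local filtering algorithm then succeeds against any $f$-local, mono-chromatic set of untrusted adversaries. We give a short, self-contained proof for the same algorithm under the same hypotheses. The algorithm's three filters, for trust, diversity, and redundancy, turn out to be a single rule that counts labels. One count therefore replaces the three separate analyses, and every estimation error can be traced back to a local observer that the adversary cannot influence. The proof also covers the companion theorem without $f$-locality and, with coordinate-wise filtering, system matrices with arbitrary spectrum.

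## I. Introduction

In distributed state estimation, each node of a network measures part of a dynamical process and must recover the rest from its neighbors. If some neighbors are Byzantine, a node must also decide which reports to use. Mitra and Sundaram [2] showed that enough *redundancy* makes this possible. Drawing on work about *trusted* nodes [3] and *diverse* nodes [4] in consensus, Mitra, Ghawash, Sundaram, and Abbas [1] then showed that one trusted neighbor, or neighbors of three colors, can take the place of $2f+1$ neighbors. Their main result, [1, Theorem 2], is the correctness of an algorithm with one filter for each of these three resources.

The proof in [1], the only one we know of, first establishes a layered subgraph for every admissible adversary. It then treats the first layer in three cases. Trust and diversity each receive their own error recursion, and the diversity case splits again according to who sent the most extreme report. The redundancy case, the local observers, and the induction over layers are referred to [2]. This raises two questions.

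- Do the three filters require three arguments?
- How much of the layered structure does convergence use?

**Contributions:** In Section III, we show that the thresholds $1$, $3$, and $2f+1$ are all of the form $2g+1$, where $g$ bounds the number of *labels* the adversary holds. The three filters are exactly one rule with $g=0$, $1$, and $f$. A single count shows that this rule is both well defined and safe. Convergence then follows by walking along one path to a source node, which needs only the absence of cycles. This proves Theorems 2 and 3 of [1] together, with an error bound that does not depend on the adversary's messages. We use no result from [1] or [2], and import only the textbook criterion for the existence of a Luenberger observer. In Section IV, we remove the assumption on the spectrum. We do not revisit the NP-completeness results of [1].

Several ingredients are not ours. The model, the algorithm, the local observers, and the argument for Lemma 1 come from [1], [2]. Bracketing trimmed values between honest ones goes back to Dolev et al. [5]. The closest precedent for treating different filters alike is due to Tseng and Vaidya [6], whose consensus algorithm trims from each end of a sorted list the longest segment that could be entirely faulty. For redundancy alone, layer-by-layer error bounds appear in [7]. What we add is the reduction of the filters of [1] to one count of labels, and the short proof that results.

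## II. Notation, Terminology, and Problem Setup

We work in the setting of [1].

**Notation:** The network is a fixed directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ nodes, and $\mathcal N_i$ is the set of nodes that can transmit to $i$. An eigenvalue $\lambda$ is *unstable* if $|\lambda|\ge1$, and *stable* otherwise.

**Plant and Observation Model:** The state $\mathbf x[k]\in\mathbb R^n$ and the measurement of node $i$ obey
$$\mathbf x[k+1]=\mathbf A\mathbf x[k],\qquad \mathbf y_i[k]=\mathbf C_i\mathbf x[k].\tag{1}$$

**Diversity and Trust Models:** Node $i$ has a color $\Delta(i)$, and a set $\mathcal T\subseteq\mathcal V$ of nodes is trusted. Every node knows the colors of its neighbors and which of them are trusted.

**Adversary Model:** The nodes split into an unknown adversarial set $\mathcal A$ and a regular set $\mathcal R=\mathcal V\setminus\mathcal A$. For a known $f\in\{0,1,2,\dots\}\cup\{\infty\}$, we call $\mathcal A$ *admissible* if

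- it contains no trusted node;
- it is mono-chromatic, i.e., its members carry at most one color;
- it is $f$-local, i.e., $|\mathcal N_i\cap\mathcal A|\le f$ for all $i\in\mathcal R$.

The last condition is vacuous for $f=\infty$. Regular nodes report their current estimates. Adversarial nodes may collude and send arbitrary values, including different values to different receivers. A missing report is read as $0$.

**Problem 1 (Resilient Distributed State Estimation).** Find rules by which each regular node $i$ maintains an estimate with $\|\hat{\mathbf x}_i[k]-\mathbf x[k]\|\to0$, for every admissible $\mathcal A$ and every behavior of its members.

## III. Resilient Estimation under Mono-chromatic Byzantine Adversaries

### A. Graph-theoretic Conditions

**Definition 1 (Quorum).** A set of nodes is a *quorum* if it contains a trusted node, or nodes of three different colors, or at least $2f+1$ nodes.

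**Definition 2 (Strong robustness [1]).** The graph $\mathcal G$ is *strongly $(2f+1,\Delta(\cdot),\mathcal T)$-robust w.r.t. $\mathcal S$* if every non-empty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ has a member $i$ for which $\mathcal N_i\setminus\mathcal C$ is a quorum.

**Definition 3 (Source nodes [2]).** The set of *sources* of an unstable eigenvalue $\lambda_j$ is
$$\mathcal S_j=\left\{i\in\mathcal V:\ \operatorname{rank}\begin{bmatrix}\mathbf A-\lambda_j\mathbf I\\ \mathbf C_i\end{bmatrix}=n\right\}.$$
We write $\Omega_U(\mathbf A)$ for the set of unstable eigenvalues with $\mathcal S_j\ne\mathcal V$.

**Construction of parent sets:** For each $\lambda_j\in\Omega_U(\mathbf A)$, the sources become active in round $0$. Any other node $i$ becomes active in the first round in which its previously activated neighbors form a quorum. It records those neighbors as its set of *parents*, $\mathcal N_i^{(j)}$. As in [1], this setup phase is not attacked.

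**Lemma 1.** *If $\mathcal G$ is strongly $(2f+1,\Delta(\cdot),\mathcal T)$-robust w.r.t. $\mathcal S_j$, then every node becomes active, and*

- **(P1)** *the parents of each regular non-source node form a quorum;*
- **(P2)** *the parent relation has no cycle of regular nodes.*

*Proof.* Let $\mathcal C\subseteq\mathcal V\setminus\mathcal S_j$ be the set of nodes that never become active. If it is non-empty, some $i\in\mathcal C$ has a quorum of neighbors outside $\mathcal C$. These all become active, and hence so does $i$, a contradiction. Now (P1) is the activation rule, and (P2) holds because parents become active strictly before their children. ∎

The subgraphs called MEDAGs in [1, Definition 6] satisfy (P1) and (P2) by definition. We use only these two properties, so the analysis applies to every choice of MEDAG.

### B. Algorithm and Analysis

**Assumption 1.** The eigenvalues of $\mathbf A$ are real and distinct.

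After a change of coordinates, $\mathbf A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $x^{(j)}[k]$ be the $j$-th state coordinate, $\hat x_i^{(j)}[k]$ its estimate at node $i$, and $e_i^{(j)}[k]=\hat x_i^{(j)}[k]-x^{(j)}[k]$ the error. The Local-Filtering based Resilient Estimation (LFRE) algorithm of [1] has two parts.

**Local observers:** We use the standard detectability criterion [8]: *if $\begin{bmatrix}\mathbf F-\lambda\mathbf I\\ \mathbf H\end{bmatrix}$ has full column rank for every unstable eigenvalue $\lambda$ of $\mathbf F$, then there is an $\mathbf L$ such that all eigenvalues of $\mathbf F-\mathbf L\mathbf H$ are stable.*

Under Assumption 1, $i\in\mathcal S_j$ exactly when column $j$ of $\mathbf C_i$ is non-zero. Node $i$ deletes from (1) the unstable coordinates of which it is not a source. Their columns in $\mathbf C_i$ vanish, so the remaining coordinates $\mathbf z$ satisfy $\mathbf z[k+1]=\mathbf F\mathbf z[k]$ and $\mathbf y_i[k]=\mathbf H\mathbf z[k]$. Here $\mathbf F$ is diagonal with distinct entries, and each unstable coordinate has a non-zero column in $\mathbf H$, so the criterion supplies a gain $\mathbf L$. The node runs
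$$\hat{\mathbf z}[k+1]=\mathbf F\hat{\mathbf z}[k]+\mathbf L\big(\mathbf y_i[k]-\mathbf H\hat{\mathbf z}[k]\big).\tag{2}$$
The error $(\mathbf F-\mathbf L\mathbf H)^k(\hat{\mathbf z}[0]-\mathbf z[0])$ tends to zero and involves no messages.

**Filters:** For each deleted coordinate $j$ and each time $k$, node $i$ lists its parents in decreasing order of their reports of $x^{(j)}[k]$, breaking ties arbitrarily. It then uses the first applicable rule below.

1. *Trust.* If some parent is trusted, keep exactly the trusted parents.
2. *Diversity.* If the parents have at least three colors, discard the longest single-colored run at each end of the list and keep the rest.
3. *Redundancy.* Discard $f$ parents at each end and keep the rest.

With $v$ any convex combination of the kept reports, the node sets
$$\hat x_i^{(j)}[k+1]=\lambda_j v.\tag{3}$$

**Lemma 2.** *Let $\mathcal A$ be admissible, and let $i$ be a regular node whose parents form a quorum. Then some parent is kept, and $v$ lies between the reports of two (possibly equal) regular parents.*

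*Proof.* According to the rule in use, take the sorted list, the labels, and the number $g$ from this table.

| Rule | List | Label of a node | $g$ |
|---|---|---|---|
| Trust | trusted parents | its identity | $0$ |
| Diversity | all parents | its color | $1$ |
| Redundancy | all parents | its identity | $f$ |

In every row, the quorum condition, admissibility, and the rule give, respectively:

- **(a)** The list carries at least $2g+1$ distinct labels.
- **(b)** Its adversarial members carry at most $g$ labels.
- **(c)** A member is kept exactly when the prefix ending with it and the suffix starting with it each carry more than $g$ labels.

Read the list from the top, and stop at the member where the $(g+1)$-st label first appears. The members before it carry only $g$ labels, so by (a) the suffix starting with it carries at least $g+1$. By (c), this member is kept.

By (b) and (c), the prefix and the suffix of any kept member each contain a regular node. So every kept report lies in the interval spanned by the reports of the regular parents, and hence so does $v$. ∎

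We can now prove the main result. For finite $f$ it contains Theorem 2 of [1], and for $f=\infty$ it contains Theorem 3 of [1].

**Theorem 1.** *Let system (1) satisfy Assumption 1, and let $\mathcal G$ be strongly $(2f+1,\Delta(\cdot),\mathcal T)$-robust w.r.t. $\mathcal S_j$ for every $\lambda_j\in\Omega_U(\mathbf A)$. Then the LFRE algorithm, run with the parent sets of Lemma 1 or any others satisfying (P1) and (P2), solves Problem 1. Moreover, for all $\lambda_j\in\Omega_U(\mathbf A)$, $i\in\mathcal R$, and $k\ge N$,*
$$|e_i^{(j)}[k]|\ \le\ \max_{s\in\mathcal S_j\cap\mathcal R}\ \max_{0\le d<N}\ |\lambda_j|^d\,|e_s^{(j)}[k-d]|.\tag{4}$$

*Proof.* Fix $\lambda_j\in\Omega_U(\mathbf A)$ and drop the superscript $(j)$. Consider the update of a regular non-source node $u$ from time $t-1$ to time $t\ge 1$. By (P1) and Lemma 2, its value $v$ lies between the estimates of two regular parents. One of them, say $l$, is therefore at least as far from $x[t-1]$ as $v$ is. Since $x[t]=\lambda_jx[t-1]$, equation (3) gives
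$$|e_u[t]|=|\lambda_j|\,\big|v-x[t-1]\big|\le|\lambda_j|\,|e_l[t-1]|.\tag{5}$$

Start at node $i$ and time $k\ge N$. While the current node is not a source, use (5) to move to a regular parent and one step back in time. By (P2), no node is visited twice, so there are fewer than $N$ moves and the time index stays positive. The walk thus ends, after $d<N$ moves, at a regular source $s$ with $|e_i[k]|\le|\lambda_j|^d|e_s[k-d]|$. This proves (4).

The right side of (4) is a maximum of finitely many fixed multiples of delayed local observer errors, so it tends to zero. Coordinates with $\lambda_j\notin\Omega_U(\mathbf A)$ are recovered at every regular node directly by (2). ∎

**Remark 1 (What the proof does not need).** The existence of a regular source, which takes a separate argument in [1], is a by-product here, since the walk ends at one. The weights may vary arbitrarily with time. Any convergent local observer may replace (2).

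**Remark 2 (Several adversarial colors).** Suppose that $\mathcal A$ may carry up to $c$ colors. Replace "three colors" by "$2c+1$ colors" throughout, and take (c) with $g=c$ as the diversity rule. The proofs are unchanged, which gives the poly-chromatic extension mentioned in [1].

## IV. On System Matrices with Arbitrary Spectrum

It is stated in [1], without proof, that Assumption 1 can be removed by adapting the analysis that [2] gives for redundancy alone. Using the block decomposition of [2], we show that the argument above carries over.

For any real $\mathbf A$, choose real coordinates in which $\mathbf A=\operatorname{diag}(\mathbf A_1,\dots,\mathbf A_p)$, where the blocks have disjoint spectra and $\mathbf A_j$ has spectrum $\{\lambda_j,\bar\lambda_j\}$. Conjugate eigenvalues have the same sources. Let $\mathbf x^{(j)}$ be the $j$-th block of the state. For an unstable block, a non-source node filters each coordinate of its parents' reports separately. This yields a vector $\mathbf v$, and the node sets
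$$\hat{\mathbf x}_i^{(j)}[k+1]=\mathbf A_j\mathbf v.\tag{6}$$

**Theorem 2.** *Let $\mathbf A$ be any real matrix, and let $\mathcal G$ be strongly $(2f+1,\Delta(\cdot),\mathcal T)$-robust w.r.t. $\mathcal S_j$ for every $\lambda_j\in\Omega_U(\mathbf A)$. Then there are local observers that, together with rule (6) on the parent sets of Lemma 1, solve Problem 1.*

*Proof.* Stable blocks of the state tend to zero and may be estimated by $\mathbf 0$. We next show that a source $i\in\mathcal S_j$ can estimate $\mathbf x^{(j)}$ on its own.

Let $\mathcal U=\bigcap_{t\ge0}\ker(\mathbf C_i\mathbf A^t)$. The system induced on $\mathbb R^n/\mathcal U$ is observable, so an observer of the form (2) asymptotically recovers $\mathbf x[k]$ modulo $\mathcal U$. Because the blocks have disjoint spectra, the projection $\boldsymbol\Pi_j$ onto block $j$ is a polynomial in $\mathbf A$. Hence $\boldsymbol\Pi_j\mathcal U$ is an $\mathbf A$-invariant subspace of both $\mathcal U$ and block $j$. If it were non-zero, its complexification would contain an eigenvector for $\lambda_j$ or $\bar\lambda_j$ annihilated by $\mathbf C_i$, contradicting $i\in\mathcal S_j$. So $\boldsymbol\Pi_j\mathcal U=\{\mathbf 0\}$, and $\mathbf x^{(j)}$ is a fixed linear function of $\mathbf x$ modulo $\mathcal U$.

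At a regular non-source node $u$, apply Lemma 2 to a coordinate in which $\mathbf v-\mathbf x^{(j)}[t-1]$ is largest in absolute value. This gives a regular parent $l$ with
$$\|\mathbf e_u^{(j)}[t]\|_\infty\le\|\mathbf A_j\|_\infty\,\|\mathbf v-\mathbf x^{(j)}[t-1]\|_\infty\le\|\mathbf A_j\|_\infty\,\|\mathbf e_l^{(j)}[t-1]\|_\infty .$$
With this inequality in place of (5), the walk in the proof of Theorem 1 shows that $\mathbf e_i^{(j)}[k]\to\mathbf 0$ at every regular node $i$. ∎

## V. Conclusion

We reproved the main estimation theorem of [1] for its original algorithm and hypotheses. Trust, diversity, and redundancy each supply $2g+1$ labels, of which the adversary holds at most $g$. This one fact bounds the error of each regular non-source node by a fixed multiple of the previous error of a regular parent. Acyclicity then leads back to a local observer. The same argument handles mono-chromatic adversaries that are not locally bounded and, with coordinate-wise filtering, arbitrary system matrices.

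## References

[1] A. Mitra, F. Ghawash, S. Sundaram, and W. Abbas, "On the impacts of redundancy, diversity, and trust in resilient distributed state estimation," arXiv:2001.07056, 2020.

[2] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019; arXiv:1802.09651.

[3] W. Abbas, A. Laszka, and X. Koutsoukos, "Improving network connectivity and robustness using trusted nodes with application to resilient consensus," *IEEE Trans. Control of Network Systems*, vol. 5, no. 4, 2018.

[4] F. Ghawash and W. Abbas, "Leveraging diversity for achieving resilient consensus in sparse networks," arXiv:1907.10742, 2019.

[5] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, pp. 499–516, 1986.

[6] L. Tseng and N. Vaidya, "Iterative approximate Byzantine consensus under a generalized fault model," arXiv:1205.4809, 2012.

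[7] A. Mitra and S. Sundaram, "Secure distributed state estimation of an LTI system over time-varying networks and analog erasure channels," arXiv:1801.08912, 2018.

[8] J. P. Hespanha, *Linear Systems Theory*, 2nd ed. Princeton University Press, 2018.
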